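# Exponential inequalities with the true variance for sums of weakly dependent matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove Bernstein inequalities for sums of bounded, weakly dependent Hermitian matrices in which the variance term is that of the sum itself. Suppose the $p\times p$ summands have norm at most $m$ and a dependency graph with degrees less than $D$. For every $\varepsilon>0$ the matrix Bernstein inequality then holds, up to a constant depending only on $\varepsilon$, with $m$ replaced by $(pD)^\varepsilon Dm$. The number of summands does not appear. We also compare the norm of the sum with that of the Gaussian matrix having the same covariance. For exponentially β-mixing fields on $n$ sites we obtain a moment inequality whose remainder grows like $n^\varepsilon$. The main tool is a dimension-free quantitative form of Marcinkiewicz's theorem for trace exponentials.

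**Key words:** Matrix Bernstein inequality, dependency graph, mixing, random fields, cumulants.

**AMS Subject Classification:** Primary 60E15; Secondary 60B20, 60G60.

## 1 Introduction

Throughout, $X_1,\dots,X_n$ are *centered* random Hermitian $p\times p$ matrices with operator norm $\|X_i\|\le m$, and $S$ is their sum. The *Gaussian model* $N$ is the centered Gaussian Hermitian matrix with the same covariance as $S$. We set

$$\sigma^2=\|E[S^2]\|,\qquad \sigma_*^2=\sup_{|u|=|v|=1}E|\langle u,Sv\rangle|^2,\qquad \|S\|_{L^q}=(E\|S\|^q)^{1/q},$$

so that $\sigma_*^2\le\sigma^2\le p\sigma_*^2$. For independent summands, the matrix Bernstein inequality [18] reads

$$P(\|S\|\ge A)\le 2p\exp\left(-\frac{A^2}{2\sigma^2+2Am/3}\right), \tag{1}$$

and finer results compare $S$ with $N$ [5; 19]. We ask what remains of these statements under weak dependence, when $\sigma^2$ is still the variance of the sum.

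For scalars this question is the starting point of Delyon [7], whose second order inequalities have a remainder that is typically proportional to $n$. Cumulant bounds and normal approximations for dependency graphs [12; 9; 11; 6] likewise involve $n$ or a sum of absolute moments. For dependent matrices, the inequalities we know of use a larger substitute for $\sigma^2$: a supremum over partial sums in [2], an Efron–Stein quantity in [16], and the chromatic number times $\|\sum E[X_i^2]\|$ in the coloring argument of [13]. The bounds of [20] for Markov chains have the Gaussian model as leading term, but $\|\sum E[X_i^2]\|$ enters their error term. These substitutes ignore cancellation between neighboring summands, and their ratio to $\sigma^2$ can be arbitrarily large.

**Dependency graphs.** A graph on $V=\{1,\dots,n\}$ is a *dependency graph* if $(X_i)_{i\in I}$ and $(X_i)_{i\in I'}$ are independent whenever $I$ and $I'$ are disjoint and not joined by an edge. Finitely dependent fields and subgraph counts are examples. If all degrees are less than $D$, we prove for every $\varepsilon>0$ that

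$$P(\|S\|\ge A)\le 2p\exp\left(-\frac{A^2}{C_\varepsilon(\sigma^2+\tau A)}\right),\qquad \tau=(pD)^\varepsilon Dm, \tag{2}$$

$$E\|S\|\le C_\varepsilon\left(E\|N\|+\sigma_*\sqrt{\log 3p}+\tau\log 3p\right) \tag{3}$$

(Theorem 4). We assume neither stationarity, nor nondegeneracy, nor a representation in terms of independent variables. Inequality (3) lets one use, up to a constant, the sharp estimates available for Gaussian matrices [1].

Repeating a single variable $D$ times shows that $\tau$ cannot be of smaller order than $Dm$. We do not know whether $\varepsilon=0$ is possible, and we do not compute $C_\varepsilon$. Theorem 5 removes the factor $(pD)^\varepsilon$ at the price of logarithms in the main term.

**Mixing fields.** For exponentially β-mixing fields on $\mathbb Z^d$, inequality (3) holds with last term $n^\varepsilon m(\log 3p)^C$, the constants depending also on $d$ and on the mixing rate (Theorem 6). Here some dependence on $n$ is unavoidable.

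**The comparison argument.** Marcinkiewicz's theorem [14] says that a variable whose cumulants vanish beyond some order is Gaussian. Janson [12] used it to prove central limit theorems, and Michelen and Sahasrabudhe [15] gave quantitative scalar versions. Applying those to each $\langle u,Su\rangle$ would cost a union bound over exponentially many directions.

Theorem 1 is a version for $E\operatorname{tr}e^{tS}$ with no dependence on the dimension. It shows that the cumulants of orders $3,\dots,j$ can be ignored if the Gaussian model is multiplied by a constant $C_j$. It is then enough to bound the remaining cumulants up to a fixed power of $pD$, because only a $(j-1)$-th root of that loss survives. Theorem 3 gives such a bound, proportional to $\sigma^2$.

Section 2 contains the comparison theorem. Section 3 treats dependency graphs and Section 4 mixing fields. Two technical estimates are proved in the Appendix.

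## 2 Comparison with the Gaussian model

In this section $S$ is any bounded centered random Hermitian matrix.

### 2.1 Cumulants

For $M\in\mathbb C^{p\times p}$, let $\hat M$ be the linear form $\theta\mapsto\operatorname{tr}(\theta M)$. For a homogeneous polynomial $P$ of degree $k\ge1$ in $\theta$, put

$$\|P\|_{\mathcal A}=\inf\Big\{\sum_r\|M_{r1}\|\cdots\|M_{rk}\|\ :\ P=\sum_r\hat M_{r1}\cdots\hat M_{rk}\Big\}.$$

Constants are normed by their modulus, and a formal power series by the sum of the norms of its homogeneous parts. The series of finite norm form a commutative Banach algebra $\mathcal A$.

Let $\kappa_k$ be the polynomial whose value at a Hermitian $\theta$ is the $k$-th cumulant of $\operatorname{tr}(\theta S)$. Define

$$\phi(z)=E[e^{z\hat S}]\in\mathcal A,\qquad \Delta_j(s)=\sum_{k>j}\frac{s^k}{k!}\|\kappa_k\|_{\mathcal A}\in[0,\infty].$$

The function $\Delta_j$ is nondecreasing and superadditive on $[0,\infty)$. Comparing homogeneous parts gives

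$$\phi(z)=\exp\Big(\sum_{k\ge2}\frac{z^k}{k!}\kappa_k\Big)\quad\text{if }\Delta_j(|z|)<\infty,\qquad E[e^{z\hat N}]=e^{z^2\kappa_2/2}. \tag{4}$$

Write $F(Z)=\operatorname{tr}e^Z$ and $\operatorname{Re}Z=(Z+Z^*)/2$. Define a linear functional on polynomials by $\ell_Z(1)=F(Z)$ and $\ell_Z(\hat M_1\cdots\hat M_k)=\partial_{M_1}\cdots\partial_{M_k}F(Z)$. By Proposition 7 of the Appendix and Taylor's formula, it extends to $\mathcal A$ and satisfies

$$|\ell_Z(P)|\le\|P\|_{\mathcal A}F(\operatorname{Re}Z),\qquad \ell_Z(e^{\hat M}P)=\ell_{Z+M}(P). \tag{5}$$

Finally, $F$ is convex on Hermitian matrices. Adding an independent centered Hermitian term to its argument, or dilating such a term, can therefore only increase its expectation.

### 2.2 General bounds

**Theorem 1.** *For every integer $j\ge3$ there is a constant $C_j\ge1$, depending only on $j$, such that for every bounded centered random Hermitian matrix $S$, every Hermitian $H$ and every $t\ge0$,*

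$$E\operatorname{tr}e^{H+tS}\le e^{\Delta_j(C_jt)}\,E\operatorname{tr}e^{H+C_jtN}, \tag{6}$$

$$E\operatorname{tr}e^{H+tN}\le e^{\Delta_j(C_jt)}\max_{\pm}E\operatorname{tr}e^{H\pm C_jtS}. \tag{7}$$

The proof combines independent copies of $S$ with complex weights, a device that also underlies Good's formula for cumulants [10]. For a finite complex sequence $z=(z_l)$ put

$$\pi(z)=\Big(\sum_l z_l^k\Big)_{3\le k\le j}.$$

We first choose the weights.

**Lemma 2.** *There are a real sequence $a$, a complex sequence $z$ and an integer $L_0\ge1$ such that*

$$\pi(z)=\pi(\operatorname{Re}z)+L_0\pi(a), \tag{8}$$

*and such that every vector of $\mathbb R^{j-2}$ close enough to $\pi(a)$ equals $\pi(a')$ for some real sequence $a'$.*

*Proof.* On the set of vectors of $\mathbb R^{j-2}$ with distinct positive coordinates, the Jacobian of $\pi$ is a nonzero multiple of a Vandermonde determinant. The image $\mathcal O$ of this set is therefore open.

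Let $\mathcal S\subset\mathbb R^{j-2}$ be the set of vectors $\pi(z)-\pi(\operatorname{Re}z)$, where $z$ runs over the sequences made of conjugate pairs. It is stable under addition. We claim that it generates $\mathbb R^{j-2}$ as a convex cone.

Otherwise $\mathcal S$ lies in a half-space $\{x:\sum c_kx_k\ge0\}$ with $c\ne0$. Let $k\ge3$ be the largest index with $c_k\neq0$. Taking $z=(re^{i\alpha},re^{-i\alpha})$ and letting $r\to\infty$ gives

$$c_k(\cos k\alpha-\cos^k\alpha)\ge0\quad\text{for all }\alpha .$$

The bracket is negative at $\alpha=\pi/k$ and positive at $\alpha=2\pi/k$, a contradiction.

A point of $\mathcal O$ is thus a nonnegative combination of elements of $\mathcal S$. Perturb the coefficients to rational ones while staying in $\mathcal O$, and clear denominators. This gives $L_0\pi(a)\in\mathcal S$ with $\pi(a)\in\mathcal O$. □

*Proof of Theorem 1.* Let $S_1,S_2,\dots$ be independent copies of $S$, independent of $N$, and put $S(z)=\sum z_lS_l$. For finite real sequences $u,u'$, write $u\preceq u'$ if there is a constant $C=C(j,u,u')$ such that

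$$E F(H+tS(u))\le e^{\Delta_j(Ct)}\,EF(H+tS(u')+CtN)$$

for all $p$, $S$, $H$ and $t\ge0$. This relation is transitive, and the constants add. To see this, apply the second inequality conditionally on the Gaussian term of the first, then use the superadditivity of $\Delta_j$ and convexity.

Denoting concatenation by $(u,u')$, we have two rules:

(i) $u\preceq(u,u')$.

(ii) If $z$ is a complex sequence with $\pi(z)=\pi(u)$, then $u\preceq\operatorname{Re}z$.

Rule (i) follows from convexity. For (ii), choose $\zeta\in\mathbb C$ with $\zeta^2=\sum u_l^2-\sum z_l^2$, and put $C=\sum|u_l|+\sum|z_l|\ge|\zeta|$. We may assume $\Delta_j(Ct)<\infty$. In (4) the terms of order at most $j$ then match, so

$$E[e^{t\hat S(u)}]=E[e^{t\hat S(z)+t\zeta\hat N}]\,e^R,\qquad\|R\|_{\mathcal A}\le\Delta_j(Ct).$$

Applying $\ell_H$ and using (5), we get

$$EF(H+tS(u))=E\,\ell_{H+tS(z)+t\zeta N}(e^R)\le e^{\Delta_j(Ct)}EF\big(H+tS(\operatorname{Re}z)+t(\operatorname{Re}\zeta)N\big),$$

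which gives (ii).

Take $a,z,L_0$ from Lemma 2, put $y=\operatorname{Re}z$, and let $a^{(L)}$ be the sequence $a$ repeated $L$ times. By (8) and (ii),

$$(a^{(L)},y)\preceq(a^{(L-L_0)},y)\qquad(L\ge L_0).$$

Now let $u$ be any real sequence. If $L$ is a large multiple of $L_0$, there is a real sequence $b$ with $\pi(b)=\pi(a)-\pi(u)/L$. Hence

$$u\preceq(u,b^{(L)},y)\preceq(a^{(L)},y)\preceq y .$$

In particular $(1)\preceq y$ and $2y\preceq y$, say with constants $C'$ and $C''$. Use the first relation at $t$, and then the second at $t/2,t/4,\dots,t/2^r$. With $C=C'+C''$ this gives

$$EF(H+tS)\le e^{\Delta_j(Ct)}EF(H+2^{-r}tS(y)+CtN).$$

Letting $r\to\infty$ proves (6).

For (7), Newton's identities provide a complex sequence $z$ with $\sum z_l^2=1$ and $\pi(z)=0$. Put $C=\sum|z_l|$. The computation used for (ii) gives

$$EF(H+tN)\le e^{\Delta_j(Ct)}EF(H+tS(\operatorname{Re}z)).$$

Since $S(\operatorname{Re}z)$ is a convex combination of the matrices $\pm CS_l$, inequality (7) follows. Both inequalities persist when the constant is increased. □

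## 3 Dependency graphs

In this section $(X_i)$ has a dependency graph whose degrees are less than $D$.

### 3.1 Cumulant bounds

**Theorem 3.** *For every $k\ge3$,*

$$\|\kappa_k\|_{\mathcal A}\le14\,p^3D^4\sigma^2\,(k-2)!\,(200Dm)^{k-2}. \tag{9}$$

*Consequently, for $j\ge2$ and $0\le 200Dms\le1$,*

$$\Delta_j(s)\le7p^3D^4\sigma^2s^2(200Dms)^{j-1}. \tag{10}$$

REMARK. The factor $\sigma^2$ comes from a positivity argument. Conditioning on distant sets changes the variance by independent additive amounts. A conditional variance is never negative, so the total size of these changes is controlled by the variance itself.

*Proof.* Let $(X_i')$ be an independent copy of the whole family, and put

$$Y_i=X_i+X_i',\qquad T_i=X_i-X_i',\qquad T=\sum_iT_i .$$

The pairs $(Y_i,T_i)$ have the same dependency graph. Exchanging the two copies shows that $E[T_a|Y_I]=0$ for every $a$ and every $I\subset V$, where $Y_I=(Y_i)_{i\in I}$. Define the random quadratic forms

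$$Q_{ab}(I)=E[\hat T_a\hat T_b|Y_I],\qquad Q(I)=\sum_{a,b}Q_{ab}(I),\qquad W(I)=Q(I)-Q(\emptyset).$$

The dependency graph gives two facts:

(a) If $I'$ is at distance at least 2 from $I\cup\{a,b\}$, then $Q_{ab}(I\cup I')=Q_{ab}(I)$.

(b) If $a$ and $b$ lie in different components of $I\cup\{a,b\}$, then $Q_{ab}(I)=0$, because the conditional expectation factorizes.

We write $I^+$ for the set of vertices within distance 1 of $I$. We shall use that at most $(eD)^{k-1}$ connected sets of size $k$ contain a given vertex [3].

*Step 1: positivity.* Put $w(I)=E\|W(I)\|_{\mathcal A}$. We claim that if $I_1,\dots,I_r$ are at mutual distance at least 4, then

$$\sum_lw(I_l)\le4p^3\sigma^2. \tag{11}$$

Let $I$ be their union. We check that $W(I)=\sum_lW(I_l)$, one pair $(a,b)$ at a time. If at most one $I_l$ meets $\{a,b\}^+$, this follows from (a). Otherwise $a\in I_l^+$ and $b\in I_{l'}^+$ with $l\ne l'$. Then $I_l\cup\{a\}$ is at distance at least 2 from $(I\setminus I_l)\cup\{b\}$, and all the terms vanish by (b).

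Fix a Hermitian $\theta$ and write $Q_0=Q(\emptyset)$. The real variables $W(I_l)(\theta)$ are independent and centered. Their sum is at least $-Q_0(\theta)$, because $Q(I)(\theta)\ge0$. By independence, the sum of their essential infima is also at least $-Q_0(\theta)$. A centered variable $\xi$ satisfies $E|\xi|\le2|\operatorname{ess\,inf}\xi|$, so

$$\sum_lE|W(I_l)(\theta)|\le2Q_0(\theta).$$

Let $(e_\alpha)_{\alpha\le p^2}$ be a Hilbert–Schmidt orthonormal basis of the Hermitian matrices. Write $W=\sum W_{\alpha\beta}\hat e_\alpha\hat e_\beta$, where $4W_{\alpha\beta}=W(e_\alpha+e_\beta)-W(e_\alpha-e_\beta)$. Since $\|e_\alpha\|\le1$,

$$\sum_lw(I_l)\le\sum_{\alpha,\beta}\sum_lE|W(I_l)_{\alpha\beta}|\le\sum_{\alpha,\beta}\big(Q_0(e_\alpha)+Q_0(e_\beta)\big)=2p^2E\operatorname{tr}T^2\le4p^3\sigma^2 .$$

*Step 2: ratios of Laplace transforms.* This step is the usual induction for polymer models (see [17]), carried out in $\mathcal A$. Let $|z|\le1/(200Dm)$ and set

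$$f_i=e^{z\hat Y_i}-1,\qquad f_I=\prod_{i\in I}f_i,\qquad Z(I)=E\prod_{i\in I}(1+f_i).$$

Then $\|f_i\|_{\mathcal A}\le\eta:=1/(99D)$ and $Z(V)=\phi(z)^2$. We show by induction on $|I|$ that $Z(I)$ is invertible and that

$$\|Z(I\setminus\{i\})Z(I)^{-1}\|_{\mathcal A}\le1+1/D,\qquad i\in I. \tag{12}$$

Expand the product and single out the component $\gamma$ containing $i$:

$$Z(I)=Z(I\setminus\{i\})+\sum_{i\in\gamma\subset I,\ \gamma\text{ connected}}E[f_\gamma]\,Z(I\setminus\gamma^+).$$

Since $|\gamma^+|\le D|\gamma|$, the induction hypothesis gives

$$\|Z(I)Z(I\setminus\{i\})^{-1}-1\|_{\mathcal A}\le\sum_{k\ge1}(eD)^{k-1}(e\eta)^k\le\frac1{D+1}.$$

The Neumann series yields invertibility and (12). In particular $\|Z(V\setminus\gamma^+)Z(V)^{-1}\|_{\mathcal A}\le e^{|\gamma|}$ for every $\gamma\subset V$.

*Step 3: expansion of the second derivative.* Write $\gamma'\sqsubset\gamma$ if $\gamma'$ is a union of components of $\gamma$, and let $c(\gamma)$ be the number of components. Define

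$$\Psi(\gamma)=\sum_{\gamma'\sqsubset\gamma}(-1)^{c(\gamma)-c(\gamma')}Q(\gamma'),\qquad\text{so that}\qquad Q(I)=\sum_{\gamma\sqsubset I}\Psi(\gamma).$$

By independence,

$$2(\phi\phi''-\phi'^2)(z)=E\Big[\hat T^2\prod_i(1+f_i)\Big]=\sum_IE[Q(I)f_I]=\sum_\gamma E[\Psi(\gamma)f_\gamma]\,Z(V\setminus\gamma^+). \tag{13}$$

The term $\gamma=\emptyset$ equals $2\kappa_2Z(V)$. For $\gamma\neq\emptyset$ we may replace $Q$ by $W$ in the definition of $\Psi$, and Jensen's inequality gives $E\|\Psi(\gamma)\|_{\mathcal A}\le2^{|\gamma|}w(\gamma)$.

By (a), the contribution of a pair $(a,b)$ to $\Psi(\gamma)$ cancels if some component of $\gamma$ misses $\{a,b\}^+$. By (b), it vanishes if $a$ and $b$ are not connected within $\gamma\cup\{a,b\}$. Hence $\Psi(\gamma)=0$ unless $\gamma$ can be made connected by adding at most two vertices. Call such sets *admissible*.

At most $n_k=2^{k+2}(eD)^{k+1}$ admissible $k$-sets contain a given vertex. Each admissible $k$-set is therefore within distance 3 of at most $kD^3n_k$ of them, itself included. Greedy coloring splits these sets into at most $kD^3n_k$ families, and (11) applies to each family. Dividing (13) by $2Z(V)$, we obtain

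$$\Big\|\frac{\phi\phi''-\phi'^2}{\phi^2}(z)-\kappa_2\Big\|_{\mathcal A}\le\frac12\sum_{k\ge1}(2e\eta)^k\,kD^3n_k\cdot4p^3\sigma^2=8ep^3D^4\sigma^2\sum_{k\ge1}k\Big(\frac{4e^2}{99}\Big)^k\le14p^3D^4\sigma^2 .$$

The function inside the norm is analytic on the disc, with Taylor series $\sum_{k\ge3}\kappa_kz^{k-2}/(k-2)!$. Cauchy's estimate gives (9). Then (10) follows from $\sum_{k>j}1/(k(k-1))\le1/2$. □

### 3.2 Applications to deviation bounds

We use two known bounds for Gaussian matrices. For $t,c\ge0$,

$$E\operatorname{tr}e^{tN}\le pe^{t^2\sigma^2/2},\qquad E\operatorname{tr}e^{t(H+cN)}\le p\exp\big(tE\lambda_{\max}(H+cN)+c^2t^2\sigma_*^2/2\big). \tag{14}$$

The first is in [18, Section 4]. The second is Gaussian concentration [4, Theorem 5.5], since $\lambda_{\max}(H+cN)$ is a $c\sigma_*$-Lipschitz function of a standard Gaussian vector.

**Theorem 4.** *For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, with the following property. Let the $X_i$ be centered, with $\|X_i\|\le m$ and a dependency graph of degrees less than $D$. Put $\tau=(pD)^\varepsilon Dm$. Then for every Hermitian $H$ and every $A>0$,*

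$$E\operatorname{tr}e^{H+tS}\le e^{\sigma_*^2t^2}E\operatorname{tr}e^{H+CtN},\qquad0\le t\le\frac1{C\tau}, \tag{15}$$

$$P(\|S\|\ge A)\le2p\exp\left(-\frac{A^2}{C(\sigma^2+\tau A)}\right), \tag{16}$$

$$P\big(\lambda_{\max}(H+S)\ge E\lambda_{\max}(H+CN)+A\big)\le p\exp\left(-\frac{A^2}{C(\sigma_*^2+\tau A)}\right). \tag{17}$$

*Moreover, for $q\ge\log3p$ and $R_q=\sigma_*\sqrt q+\tau q$,*

$$C^{-1}E\|N\|-R_q\le\|S\|_{L^q}\le C(E\|N\|+R_q). \tag{18}$$

REMARK. The exact factor 2 in front of $\sigma^2$ can be kept if one accepts a polynomial remainder. By (4) and (5), $EF(tS)\le e^{\Delta_2(t)}EF(tN)$. Together with (10) and (14), this gives (16) with denominator $2\sigma^2+5600p^3D^5mA$.

*Proof.* Choose $j\ge3$ with $\varepsilon(j-1)\ge4$, and put $K=1400C_j^3$. For $t\le1/(K\tau)$, inequality (10) gives

$$\Delta_j(C_jt)\le\sigma^2t^2/p\le\sigma_*^2t^2. \tag{19}$$

Thus (6) proves (15) with $C=K$.

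Apply this with $tH$ in place of $H$. By (14), the probability in (17), with $C=K$, is at most $p\exp(-tA+K^2\sigma_*^2t^2)$. The choice $t=A/(2K^2\sigma_*^2+K\tau A)$ bounds it by $pe^{-tA/2}$. Since $E\lambda_{\max}(H+CN)$ is nondecreasing in $C$, we obtain (17) with $C=4K^2$.

The same computation for $\pm S$, with $H=0$ and the first bound in (14), gives (16). Integrating (17) for $\pm S$ and $H=0$ gives the upper bound in (18).

For the lower bound, put $g=E\|N\|$. We may assume that $g/R_q$ exceeds a large constant depending on $\varepsilon$. Then $t=4q/g$ satisfies $\sigma_*^2t^2\le q$ and $2C_jt\le1/(K\tau)$. Let $U=e^{C_jt\|S\|}$. By Jensen's inequality, (7) and (19),

$$e^{4q}=e^{tg}\le2EF(tN)\le2pe^qE[U],$$

so $E[U]\ge e^{2q}$. On the other hand, (14) and (15) give $E[U^2]\le e^{K'q}$, with $K'$ depending only on $\varepsilon$. By the Paley–Zygmund inequality, $U\ge e^q$ with probability at least $e^{-K'q}$. On this event $\|S\|\ge g/(4C_j)$. Hence $\|S\|_{L^q}\ge e^{-K'}g/(4C_j)$. □

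### 3.3 A bound with logarithmic losses

The next result is useful when $\sigma/(Dm)$ is smaller than every power of $pD$.

**Theorem 5.** *Under the assumptions of Theorem 4, for every $A>0$,*

$$P(\|S\|\ge A)\le32p\exp\left(-\frac{A}{2\max(\sigma,200Dm)\log(8p^3D^4)}\right). \tag{20}$$

*In particular $E\|S\|\le C(\sigma+Dm)\log(2p)\log(2pD)$, with an absolute constant $C$.*

*Proof.* Let $\mathcal E:\mathcal A\to\mathbb C^{p\times p}$ be the linear map sending $\hat M_1\cdots\hat M_k$ to the average of the products of the $M_l$ over all orderings. It is a contraction, and $\mathcal E(e^{\hat M})=e^M$. We first show that, for $r\ge1$ and $z\in\mathbb C$,

$$\|\mathcal E((\phi(z)-1)^r)\|\le\big(e^{nm|\operatorname{Re}z|}(\cosh(\sigma|z|)-1)\big)^r. \tag{21}$$

The decomposition used for this resembles the recording method for quantum queries [21].

Let $r$ independent copies $S_l$ of $S$ act by multiplication on the square integrable $\mathbb C^p$-valued functions of $(S_1,\dots,S_r)$. Let $E_l$ be the projection that integrates out $S_l$. Since $E_lS_lE_l=0$, we can write $S_l=B_l+O_l$ with

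$$B_l=(1-E_l)S_l(1-E_l),\qquad O_l=(1-E_l)S_lE_l+E_lS_l(1-E_l).$$

Here $\|O_l\|=\|E_lS_l^2E_l\|^{1/2}=\sigma$. The operator $B=\sum B_l$ is self-adjoint, with norm at most $rnm$.

Let $G(x)$ be the compression of $\exp(z(B+\sum x_lO_l))$ to the constant functions. If $x$ is the indicator of a set $I$, then $G(x)=\mathcal E(\phi(z)^{|I|})$. Indeed, the functions of $(S_l)_{l\in I}$ form an invariant subspace, on which $B_l=0$ for $l\notin I$. By inclusion–exclusion, $\mathcal E((\phi(z)-1)^r)$ is the sum of the Taylor coefficients of $G$ over the monomials containing every $x_l$.

Conjugation by $2E_l-1$ shows that $G$ is even in each $x_l$. By Duhamel's expansion, the coefficient of $\prod x_l^{k_l}$ has norm at most $e^{rnm|\operatorname{Re}z|}\prod(\sigma|z|)^{k_l}/k_l!$. Summing over even $k_l\ge2$ proves (21).

Now put

$$\rho=1/\max(\sigma,200Dm),\qquad K=8p^3D^4,\qquad\Lambda(z)=\sum_{k\ge2}\frac{z^k}{k!}\kappa_k,\qquad h_r(z)=\mathcal E(\Lambda(z)^r).$$

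By (10) and $\|\kappa_2\|_{\mathcal A}\le E\|S\|^2\le p\sigma^2$, we have $\|h_r(z)\|\le K^r$ for $|z|\le\rho$.

Write $(\log(1+x))^r=\sum_kc_{rk}x^k$. Near $z=0$,

$$h_r(z)=\sum_kc_{rk}\,\mathcal E((\phi(z)-1)^k).$$

Since $\cosh1-1<0.6$, inequality (21) shows that this series converges uniformly near the segment $[-i\rho,i\rho]$, where its norm is at most $(-\log0.4)^r\le1$. By analytic continuation, $\|h_r\|\le1$ on that segment.

Apply the two-constants theorem in each half-disc. Seen from the real point $\pm t$, the semicircle has harmonic measure $\frac4\pi\arctan(t/\rho)\le2t/\rho$. For $t=\rho/(2\log K)$ we get $\|h_r(\pm t)\|\le e^r$, and therefore

$$\|E[e^{\pm tS}]\|\le\sum_{r\ge0}\frac{\|h_r(\pm t)\|}{r!}\le e^e<16 .$$

Markov's inequality gives (20). □

### 3.4 Triangle counts

Attach independent symmetric signs $\xi_{ab}$ to the edges of the complete graph on $v$ vertices, and consider

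$$S=\sum_{\{a,b,c\}}\xi_{ab}\xi_{bc}\xi_{ac}M_{abc},$$

where the $M_{abc}$ are fixed Hermitian matrices whose squares are the identity. Joining the triangles that share an edge gives a dependency graph with $D\le3v$. The products of signs are orthonormal. Hence $\sigma^2=\binom v3$, and $N=\sum g_{abc}M_{abc}$ with independent standard Gaussian coefficients.

If $p$ grows at most polynomially in $v$ and $\varepsilon$ is small enough, the remainder $\tau\log3p$ in (3) is $o(\sigma)$. In particular $E\|S\|=O(v^{3/2}\sqrt{\log3p})$, whereas coloring gives the order $v^2\sqrt{\log3p}$. Only the covariance and the dependency graph have been used; the polynomial structure of $S$ plays no further role.

## 4 Bounds under mixing assumptions

Let the $X_i$ now sit on an arbitrary set of $n$ sites of $\mathbb Z^d$, with the supremum distance. For disjoint sets of sites $I$ and $I'$, let $\beta(I,I')$ be the total variation distance between the law of $(X_I,X_{I'})$ and the product of its two marginals. We assume that, for some $c_0\ge1$ and $\alpha>0$,

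$$\beta(I,I')\le c_0^{|I|+|I'|}e^{-\alpha\operatorname{dist}(I,I')}. \tag{22}$$

This is implied by the same bound on the φ-mixing coefficients.

**Theorem 6.** *Let the $X_i$ be centered, with $\|X_i\|\le m$, and assume (22). For every $\varepsilon>0$ there is a constant $C=C(\varepsilon,d,c_0,\alpha)$ such that, for all $q\ge\log3p$,*

$$\|S\|_{L^q}\le C\big(E\|N\|+\sigma_*\sqrt q+n^\varepsilon q^Cm\big). \tag{23}$$

REMARKS. By (14), the first two terms are at most a constant times $\sigma\sqrt q$.

The number of sites cannot be removed from (23). Take $p=d=1$ and $\lfloor e^K/K^2\rfloor$ independent blocks of $K$ consecutive sites. On each block let all variables be equal, with value $\pm1$ with probability $e^{-K}/2$ each, and value 0 otherwise. Then (22) holds with $c_0=2$ and $\alpha=1$. We have $\sigma\le1$, while $E[S^4]\ge(1-o(1))K^2$.

*Proof.* Constants in this proof depend only on $\varepsilon,d,c_0,\alpha$.

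We first bound the cumulants by the classical largest gap argument (see [8]). The polynomial $\kappa_k$ is the sum, over all $k$-tuples of sites, of the joint cumulants

$$\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}E\prod_{l\in B}\hat X_{i_l}. \tag{24}$$

Here $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$, and $\sum_{\mathcal P}(|\mathcal P|-1)!\le k^k$.

For a given tuple, let $r$ be the least integer such that its sites are connected by steps of length at most $r$. Counting spanning trees shows that at most $nk^{k-2}(2r+1)^{dk}$ tuples have a given $r$.

If $r\ge1$, the sites split into two groups at distance $r$. Making the groups independent turns (24) into zero, and changes each moment by at most $2c_0^ke^{-\alpha r}m^{|B|}$ in norm. Thus (24) has norm at most $2k^{k+1}(c_0m)^ke^{-\alpha r}$. This bound also holds for $r=0$. Summing over $r$ gives

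$$\|\kappa_k\|_{\mathcal A}\le n(K_1k^{d+2}m)^k. \tag{25}$$

The cumulant series need not converge, so we truncate before applying Theorem 1. Fix an integer $j\ge\max(3,1/\varepsilon)$. Replacing $q$ by $jq$, we may assume $q\ge j$. Let $T=S-S'$, where $S'$ is an independent copy of $S$, and put

$$\mu=\|T\|_{L^q}\ge\|S\|_{L^q},\qquad t=100q/\mu,\qquad s=2C_jt .$$

The case $\mu=0$ is trivial. For $k\le j$, the moment formula for cumulants gives $\|\kappa_k(T)\|_{\mathcal A}\le k^k\mu^k$. Hence

$$\sum_{2\le k\le j}\frac{(e^4s)^k}{k!}\|\kappa_k(T)\|_{\mathcal A}\le K_2q^j .$$

Let $J$ be the least even integer exceeding $2K_2q^j+q+10$. Suppose, for a sufficiently large constant $K_3$, that

$$\mu\ge200C_j(E\|N\|+\sigma_*\sqrt q)+K_3n^{1/j}qJ^{d+2}m. \tag{26}$$

Since $\|\kappa_k(T)\|_{\mathcal A}\le2\|\kappa_k\|_{\mathcal A}$, inequality (25) gives

$$\sum_{j<k\le J}\frac{(e^4s)^k}{k!}\|\kappa_k(T)\|_{\mathcal A}\le\sum_{k>j}2n\Big(\frac1{2n^{1/j}}\Big)^k\le1 .$$

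Proposition 8 of the Appendix therefore applies. It provides a truncation $\tilde T=T1_{\|T\|\le K}$, with $K=J/(e^2s)$, for which $\tilde\Delta_j(C_jt)\le2$.

The matrix $\tilde T$ is symmetric in law, and its covariance is at most that of $2N$. By (6), convexity, (14) and (26),

$$Ee^{t\|\tilde T\|}\le2e^2EF(sN)\le2e^2pe^{3q/2}\le e^{4q}.$$

Since $x^q\le(q/e)^qe^x$ for $x\ge0$, we get $\|\tilde T\|_{L^q}\le e^3q/t<\mu/4$. Since $J\ge q$, the moment bound of Proposition 8 gives

$$\|T-\tilde T\|_{L^q}\le Ke^{-J/q}\le q/(e^3s)<\mu/4 .$$

Adding the two estimates yields $\mu<\mu/2$. Hence (26) is false, and (23) follows because $J=O(q^j)$. □

## A Technical inequalities

**Proposition 7.** *For $k\ge0$ and complex matrices $Z,M_1,\dots,M_k$,*

$$|\partial_{M_1}\cdots\partial_{M_k}\operatorname{tr}e^Z|\le\|M_1\|\cdots\|M_k\|\operatorname{tr}e^{\operatorname{Re}Z}.$$

*Proof.* Write $Z=H+iH'$ with $H,H'$ Hermitian. For $0<s\le1$, the Lie product formula gives $e^{sZ}=\lim_r(e^{sH/r}e^{isH'/r})^r$. By Hölder's inequality, the Schatten norm of order $1/s$ of $e^{sZ}$ is therefore at most $(\operatorname{tr}e^H)^s$.

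By Duhamel's formula, $\partial_{M_1}\cdots\partial_{M_k}e^Z$ is the average of

$$e^{s_0Z}M_{\omega(1)}e^{s_1Z}\cdots M_{\omega(k)}e^{s_kZ}$$

over the permutations $\omega$ and the simplex $s_l\ge0$, $\sum s_l=1$. A second use of Hölder's inequality concludes. □

**Proposition 8.** *Let $T$ be a bounded random Hermitian $p\times p$ matrix with the same law as $-T$, and with cumulants $\kappa_k$. Let $s>0$, and let $J\ge j$ be an even integer such that*

$$J\ge2\Gamma+\log p+8,\qquad\Gamma=\sum_{2\le k\le J}\frac{(e^4s)^k}{k!}\|\kappa_k\|_{\mathcal A}.$$

*Put $K=J/(e^2s)$ and $\tilde T=T1_{\|T\|\le K}$, and define $\tilde\Delta_j$ from the cumulants of $\tilde T$. Then*

$$E(\|T\|/K)^J\le e^{-J},\qquad\tilde\Delta_j(s/2)\le1+\sum_{j<k\le J}\frac{s^k}{k!}\|\kappa_k\|_{\mathcal A}.$$

*Proof.* Let $\psi(z)=\exp(\sum_{k\le J}z^k\kappa_k/k!)=\sum_kz^k\psi_k$. Then $\sum_k(e^4s)^k\|\psi_k\|_{\mathcal A}\le e^\Gamma$, and $\psi_k=E[\hat T^k]/k!$ for $k\le J$. Hence

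$$E\|T\|^J\le E\operatorname{tr}T^J=J!\,\ell_0(\psi_J)\le pe^\Gamma\Big(\frac J{e^4s}\Big)^J\le K^Je^{-J},$$

which is the first claim.

For $|z|\le s$, compare $\psi(z)$ with $\tilde\phi(z)$, the transform $\phi$ of $\tilde T$.

- The terms of $\psi$ of degree above $J$ have total norm at most $e^{\Gamma-4J}$.
- The terms of $\tilde\phi$ of degree above $J$ have total norm at most $e^{esK-J}$.
- In degrees up to $J$, the difference has norm at most $e^{sK}E(\|T\|/K)^J$.

Each of these bounds is at most $e^{-J/2}$. Since $\|\psi(z)^{-1}\|_{\mathcal A}\le e^\Gamma$,

$$\|\tilde\phi(z)\psi(z)^{-1}-1\|_{\mathcal A}\le3e^{\Gamma-J/2}\le\frac14 .$$

The logarithm of $\tilde\phi\psi^{-1}$ is thus analytic, with norm at most $1/2$ on $|z|\le s$. Its Taylor coefficients are $(\kappa_k(\tilde T)-\kappa_k1_{k\le J})/k!$. Cauchy's estimate bounds their norms by $s^{-k}/2$, and summing at radius $s/2$ proves the second claim. □
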